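# A SHORT PROOF OF THE STRONG SEMISMOOTHNESS OF SMOOTHED EIGENVALUE SUMS

Claude

*Autonomous unpublished manuscript*

## Summary

The sum of the $\kappa$ largest eigenvalues of a real symmetric $n\times n$ matrix, where $1\le\kappa\le n-1$, is convex but not everywhere differentiable. Shi [12] smoothed it with the binary entropy and obtained a function $\chi_\kappa(\varepsilon,X)=g_\kappa(\varepsilon,\lambda(X))$. The main theorem of [12] states that $\chi_\kappa$ is continuously differentiable where $\varepsilon\ne0$ and strongly semismooth at every point $(0,X)$. It rests on a second theorem, that $g_\kappa$ is $p$-order semismooth at every $(0,x)$ for all $p>0$.

This paper gives a short proof of both theorems. It needs no case analysis of multiplicities, no semismoothness theorem for eigenvalues and no chain rule for semismooth functions. It also yields explicit error bounds, valid for perturbations of any size.

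Chapter 1 reviews the earlier work and explains the method. Chapter 2 derives a closed form of the smoothing function. Chapter 3 proves the theorem for vectors, and Chapter 4 proves the theorem for matrices.

## List of Notation

- $\mathcal S_n$ is the space of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$.
- $\lambda(X)$ is the vector of eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_n(X)$.
- For vectors, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. For matrices, $\|\cdot\|$ is the spectral norm.
- $f_\kappa(x)$ is the sum of the $\kappa$ largest components of $x\in\mathbb R^n$.
- $\gamma(x)$ is the smallest positive number among the $|x_i-x_j|$. If all components are equal, then $\gamma(x)=\infty$, and a quotient with a positive power of $\gamma(x)$ in the denominator is read as $0$.
- $\partial F$ is Clarke's generalized gradient of $F$.

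## Chapter 1. Introduction

Eigenvalues can lose differentiability where they meet. For example, the matrix $\begin{pmatrix}a&b\\b&-a\end{pmatrix}$ has eigenvalues $\pm\sqrt{a^2+b^2}$. Smoothing Newton methods deal with this by introducing a parameter $\varepsilon$ and driving it to zero. Their quadratic convergence theory asks for strong semismoothness jointly in $\varepsilon$ and the matrix.

Chen, Qi, Qi and Teo [3] studied the exponential smoothing of the largest eigenvalue. Shi [12] treated the sum of the $\kappa$ largest eigenvalues, and proved the two results above as Theorems 3.5 and 4.4 of that thesis. This is the only earlier proof known to me. For vectors, it argues by contradiction, extracts a convergent sequence of Lagrange multipliers, and examines seven cases according to their limit and the ties in $x$. For matrices, it then invokes Lewis's theorem on derivatives of spectral functions [7], the strong semismoothness of eigenvalues due to Sun and Sun [14], and Fischer's composition theorem [6]. It also uses a characterization of semismoothness from [13].

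The proof below replaces all of this with three observations.

1. By homogeneity, the remainder in the definition of semismoothness is $\langle\nabla_Y\chi_\kappa(\varepsilon,Y),X\rangle-\chi_\kappa(0,X)$. The derivative in $\varepsilon$ never has to be computed.
2. For vectors, the remainder is, up to sign, a weighted sum of the differences $x_i-x_j$ with $i\le\kappa<j$. The multiplier cancels from the bound on each weight, and tied pairs contribute zero.
3. For matrices, the remainder differs from the vector one only by errors of Rayleigh quotients, and these are quadratic.

Several ingredients are known. The logistic form of the maximizer is in [12], and later in Amos and Yarats [1]. The matrix formula in Chapter 2 is the fermionic free energy; see Lindsey [8, §§2.4–2.5]. Exponential accuracy of entropic penalties for a fixed linear objective is due to Cominetti and San Martín [5], with a simple quantitative proof by Weed [15]. Lemma 3.2 is an estimate of that type in which the objective also moves. Lemma 4.1 is a form of the classical quadratic accuracy of the Rayleigh quotient [10, Chapter 11]. The contribution here is the short route through these ideas, and each of them is proved where it is used.

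Apart from calculus and the spectral theorem, we use only two standard facts.

**Weyl's inequality** [2, Corollary III.2.6]. For $X,Y\in\mathcal S_n$, we have $\|\lambda(X)-\lambda(Y)\|_\infty\le\|X-Y\|$.

**Clarke's gradient formula** [4, Theorem 2.5.1]. Let $F$ be a real-valued locally Lipschitz function on a Euclidean space, and let $N$ be a set of measure zero outside which $F$ is differentiable. Then $\partial F(z)$ is the convex hull of all limits of $\nabla F(z^k)$ with $z^k\to z$ and $z^k\notin N$.

## Chapter 2. The Smoothing Function and Its Gradient

### 2.1 The functions $g_\kappa$ and $\chi_\kappa$

Fix an integer $\kappa$ with $1\le\kappa\le n-1$, as in [12]. (For $\kappa=n$ the sum is the trace, which needs no smoothing.) With $0\ln0=0$, let

$$\mathcal Q=\Big\{w\in[0,1]^n:\sum_i w_i=\kappa\Big\},\qquad \eta(t)=t\ln t+(1-t)\ln(1-t),$$

$$r(w)=\sum_i\eta(w_i)+R,\qquad R=n\ln n-\kappa\ln\kappa-(n-\kappa)\ln(n-\kappa).$$

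The functions of [12] are

$$g_\kappa(\varepsilon,y)=\max_{w\in\mathcal Q}\{y^Tw-|\varepsilon|\,r(w)\},\qquad \chi_\kappa(\varepsilon,Y)=g_\kappa(\varepsilon,\lambda(Y)).\tag{2.1}$$

Thus $g_\kappa(0,y)=f_\kappa(y)$. Since $g_\kappa$ is symmetric in $y$, we also have $g_\kappa(\varepsilon,y)=\chi_\kappa(\varepsilon,\operatorname{Diag}y)$. Both functions are even in $\varepsilon$ and positively homogeneous of degree one in their two arguments jointly. Both are Lipschitz: $g_\kappa$ because $\mathcal Q$ is bounded and $r$ is bounded on it, and then $\chi_\kappa$ by Weyl's inequality.

### 2.2 Smoothness for $\varepsilon\ne0$

For $\varepsilon\ne0$ and $y\in\mathbb R^n$, define $v=v(\varepsilon,y)\in\mathcal Q$ by

$$v_i=\frac1{1+e^{(\alpha-y_i)/|\varepsilon|}},\qquad\sum_i v_i=\kappa.\tag{2.2}$$

The sum decreases strictly from $n$ to $0$ as $\alpha$ runs over $\mathbb R$, so there is exactly one such $\alpha$.

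**Lemma 2.1.** *The functions $\chi_\kappa$ and $g_\kappa$ are $C^\infty$ where $\varepsilon\ne0$. If $Y=\sum_i y_iu_iu_i^T$ with $u_1,\dots,u_n$ orthonormal, and $v=v(\varepsilon,y)$, then*

$$\nabla_Y\chi_\kappa(\varepsilon,Y)=\sum_i v_iu_iu_i^T,\qquad\nabla_yg_\kappa(\varepsilon,y)=v.\tag{2.3}$$

*Proof.* By evenness we may take $\varepsilon>0$. Put $s_i=(y_i-\alpha)/\varepsilon$. For $w\in\mathcal Q$,

$$y^Tw-\varepsilon r(w)=\kappa\alpha-\varepsilon R+\varepsilon\sum_i\big(s_iw_i-\eta(w_i)\big).$$

The $i$th summand is concave in $w_i$ and stationary at $w_i=v_i$, where it equals $\ln(1+e^{s_i})$. Since $v\in\mathcal Q$, it follows that $\chi_\kappa(\varepsilon,Y)=\Phi(\varepsilon,Y,\alpha)$, where

$$\Phi(\varepsilon,Y,a)=\kappa a-\varepsilon R+\varepsilon\ln\det(I+e^{Z}),\qquad Z=(Y-aI)/\varepsilon .$$

The function $\Phi$ is $C^\infty$ for $\varepsilon>0$. At $a=\alpha$ we have $\Phi_a=\kappa-\sum_iv_i=0$ and $\Phi_{aa}=\varepsilon^{-1}\sum_iv_i(1-v_i)>0$. By the implicit function theorem, $\alpha$ is $C^\infty$ in $(\varepsilon,Y)$, and hence so is $\chi_\kappa$.

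Because $\Phi_a=0$, we have $\nabla_Y\chi_\kappa=\nabla_Y\Phi$. The derivative of $\ln\det(I+e^Z)$ in a direction $K$ is

$$\operatorname{tr}\Big[(I+e^Z)^{-1}\int_0^1e^{tZ}Ke^{(1-t)Z}\,dt\Big]=\operatorname{tr}\big[(I+e^{-Z})^{-1}K\big],$$

by cyclicity of the trace. So $\nabla_Y\chi_\kappa=(I+e^{-Z})^{-1}=\sum_iv_iu_iu_i^T$. Restricting to diagonal matrices gives the statements about $g_\kappa$. □

## Chapter 3. Semismoothness for Vectors

### 3.1 Preliminaries

The following notion goes back to Mifflin [9] and Qi and Sun [11], and is the one used in [12].

**Definition.** Let $p>0$. A locally Lipschitz function $F$ is *$p$-order semismooth* at $z_0$ if it is directionally differentiable at $z_0$ and

$$F(z)-F(z_0)-\langle W,z-z_0\rangle=O(\|z-z_0\|^{1+p})\quad\text{as }z\to z_0,$$

uniformly over $W\in\partial F(z)$. It is *strongly semismooth* at $z_0$ if this holds with $p=1$.

Let $E$ be a Euclidean space equipped with any norm $\|\cdot\|$, and put $\|(\varepsilon,y)\|=\max\{|\varepsilon|,\|y\|\}$ on $\mathbb R\times E$. We use $\|\cdot\|_\infty$ when $E=\mathbb R^n$ and the spectral norm when $E=\mathcal S_n$.

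**Lemma 3.1.** *Let $F:\mathbb R\times E\to\mathbb R$ be Lipschitz, positively homogeneous of degree one, and $C^1$ where $\varepsilon\ne0$. Fix $z_0=(0,x)$ and $p>0$. Suppose that*

$$|F(0,x)-\langle\nabla_yF(\varepsilon,y),x\rangle|\le C\|(\varepsilon,y-x)\|^{1+p}\quad\text{for all }\varepsilon\ne0,\ y\in E.\tag{3.1}$$

*Then $F$ is $p$-order semismooth at $z_0$, and*

$$|F(z)-F(z_0)-\langle W,z-z_0\rangle|\le C\|z-z_0\|^{1+p}\quad\text{for all }z\text{ and all }W\in\partial F(z).\tag{3.2}$$

*Proof.* Let $z=(\varepsilon,y)$ with $\varepsilon\neq0$. Euler's identity $F(z)=\langle\nabla F(z),z\rangle$ gives

$$F(z)-F(z_0)-\langle\nabla F(z),z-z_0\rangle=\langle\nabla_yF(\varepsilon,y),x\rangle-F(0,x).\tag{3.3}$$

So (3.2) holds for such $z$ with $W=\nabla F(z)$. The inequality survives limits in $(z,W)$ and convex combinations in $W$. Clarke's formula with $N=\{\varepsilon=0\}$ therefore gives (3.2) in general.

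For directional differentiability, put $q_d(t)=(F(z_0+td)-F(z_0))/t$ for $t>0$. If the $\varepsilon$-component of $d$ is nonzero, then $q_d$ is $C^1$, and (3.2) at $z=z_0+td$ says that $|q_d'(t)|\le C\|d\|^{1+p}t^{p-1}$. This bound is integrable at $0$, so $\lim_{t\downarrow0}q_d(t)$ exists. Such directions are dense, and $q_d(t)$ is Lipschitz in $d$ uniformly in $t$. Hence the limit exists for every $d$. □

### 3.2 The estimate for $g_\kappa$

**Lemma 3.2.** *Let $x,y\in\mathbb R^n$, $\varepsilon\ne0$ and $\delta\ge\max\{|\varepsilon|,\|y-x\|_\infty\}$. Then for every $p>0$,*

$$0\le f_\kappa(x)-x^Tv(\varepsilon,y)\le C_p\,\frac{\delta^{1+p}}{\gamma(x)^p},\qquad C_p=\kappa(n-\kappa)(2+2p)^{1+p}.$$

*Proof.* Relabel the coordinates so that $x_1\ge\dots\ge x_n$, and write $v=v(\varepsilon,y)$. Since $\sum_iv_i=\kappa$,

$$m:=\sum_{i\le\kappa}(1-v_i)=\sum_{j>\kappa}v_j>0.$$

For $i\le\kappa<j$ put $d_{ij}=x_i-x_j\ge0$ and $w_{ij}=(1-v_i)v_j/m$. The weights $w_{ij}$ have row sums $1-v_i$ and column sums $v_j$. Therefore

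$$f_\kappa(x)-x^Tv=\sum_{i\le\kappa}x_i(1-v_i)-\sum_{j>\kappa}x_jv_j=\sum_{i\le\kappa<j}d_{ij}w_{ij}\ge0.\tag{3.4}$$

Each $w_{ij}$ is at most $1-v_i$ and at most $v_j$. So (2.2) gives

$$w_{ij}^2\le(1-v_i)v_j\le e^{(\alpha-y_i)/|\varepsilon|}\,e^{(y_j-\alpha)/|\varepsilon|}=e^{(y_j-y_i)/|\varepsilon|}.$$

As $w_{ij}\le1$ and $|\varepsilon|\le\delta$, we get $w_{ij}^{2\delta}\le w_{ij}^{2|\varepsilon|}\le e^{y_j-y_i}\le e^{2\delta-d_{ij}}$, that is,

$$w_{ij}\le e^{1-d_{ij}/(2\delta)}.$$

For $s>0$ and $b\ge1$, the inequality $s/b\le e^{s/b-1}$ implies $e^{1-s}\le(b/s)^b$. Take $s=d_{ij}/(2\delta)$ and $b=1+p$. Each nonzero term of (3.4) is then at most $((2+2p)\delta)^{1+p}/d_{ij}^{\,p}$, and it has $d_{ij}\ge\gamma(x)$. There are at most $\kappa(n-\kappa)$ such terms. □

**Theorem 3.3.** *Let $1\le\kappa\le n-1$. For every $x\in\mathbb R^n$ and every $p>0$, the function $g_\kappa$ is $p$-order semismooth at $(0,x)$. It satisfies (3.2) with $C=C_p/\gamma(x)^p$.*

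*Proof.* By (2.3), Lemma 3.2 is the hypothesis (3.1) of Lemma 3.1 for $F=g_\kappa$. The other hypotheses were checked in Chapter 2. □

## Chapter 4. Semismoothness for Eigenvalues

### 4.1 Rayleigh quotients

**Lemma 4.1.** *Let $X,Y\in\mathcal S_n$, and let $u$ be a unit eigenvector of $Y$ for the eigenvalue $\lambda_i(Y)$. Then*

$$|u^TXu-\lambda_i(X)|\le\frac{4\|Y-X\|^2}{\gamma(\lambda(X))}.$$

*Proof.* Put $A=X-\lambda_i(X)I$ and $\gamma=\gamma(\lambda(X))$. Since $Au=(X-Y)u+(\lambda_i(Y)-\lambda_i(X))u$, Weyl's inequality gives $\|Au\|_2\le2\|Y-X\|$. Every eigenvalue $\mu$ of $A$ is zero or has $|\mu|\ge\gamma$, so $|\mu|\le\mu^2/\gamma$. Expanding $u$ in an orthonormal eigenbasis of $A$ yields $|u^TAu|\le\|Au\|_2^2/\gamma$. □

### 4.2 The main theorem

**Theorem 4.2.** *Let $1\le\kappa\le n-1$. The function $\chi_\kappa$ is $C^\infty$ around every $(\varepsilon,X)$ with $\varepsilon\ne0$, and it is strongly semismooth at $(0,X)$ for every $X\in\mathcal S_n$. Moreover, for all $(\varepsilon,Y)\in\mathbb R\times\mathcal S_n$ and all $W\in\partial\chi_\kappa(\varepsilon,Y)$,*

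$$\big|\chi_\kappa(\varepsilon,Y)-\chi_\kappa(0,X)-\langle W,(\varepsilon,Y-X)\rangle\big|\le\frac{20\,\kappa(n-\kappa)}{\gamma(\lambda(X))}\max\{|\varepsilon|,\|Y-X\|\}^2.$$

*Proof.* Smoothness is Lemma 2.1. For the rest, it suffices to verify (3.1) with $p=1$.

Let $\varepsilon\ne0$, and put $x=\lambda(X)$, $y=\lambda(Y)$, $v=v(\varepsilon,y)$ and $\delta=\max\{|\varepsilon|,\|Y-X\|\}$. Write $Y=\sum_iy_iu_iu_i^T$ with orthonormal $u_i$. By (2.3),

$$\chi_\kappa(0,X)-\langle\nabla_Y\chi_\kappa(\varepsilon,Y),X\rangle=\big(f_\kappa(x)-x^Tv\big)+\sum_iv_i\,(x_i-u_i^TXu_i).$$

Weyl's inequality gives $\|y-x\|_\infty\le\delta$. So Lemma 3.2 bounds the absolute value of the first term by $16\kappa(n-\kappa)\delta^2/\gamma(x)$. Since $v\in\mathcal Q$, Lemma 4.1 bounds the absolute value of the second by $4\kappa\delta^2/\gamma(x)$. The two bounds add up to at most $20\kappa(n-\kappa)\delta^2/\gamma(x)$, and Lemma 3.1 completes the proof. □

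**Remark.** The order $p=1$ cannot be raised in general. Take $n=2$, $\kappa=1$, $X=\operatorname{Diag}(1,-1)$, $Y=\begin{pmatrix}1&t\\t&-1\end{pmatrix}$ and $\varepsilon=t>0$. Then $u_1^TXu_1=-u_2^TXu_2=(1+t^2)^{-1/2}$. The remainder (3.3) has absolute value

$$1-\frac{v_1-v_2}{\sqrt{1+t^2}}\ge1-\frac1{\sqrt{1+t^2}}=\frac{t^2}{2}+O(t^4).$$

## Abstract

For $1\le\kappa\le n-1$, we give a short proof of Shi's theorem that the binary-entropy smoothing of the sum of the $\kappa$ largest eigenvalues of a real symmetric $n\times n$ matrix is continuously differentiable where the smoothing parameter is nonzero, and strongly semismooth where it is zero. The same argument proves semismoothness of every order, at parameter zero, for the smoothed sum of the $\kappa$ largest components of a vector. The proof combines Euler's identity, an estimate for pairs of components and the quadratic accuracy of Rayleigh quotients.

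**Keywords:** strong semismoothness, entropic smoothing, sum of eigenvalues, Rayleigh quotient
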